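# An Elementary Proof of the Adiabatic Theorem for Local Observables with Inverse Poly-logarithmic Gaps

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Slowly deforming a Hamiltonian is one of the oldest ways to prepare a ground state. For a lattice of $n$ qubits, however, the usual adiabatic theorem asks for a time polynomial in $n$, even when the gap is constant. Bachmann, De Roeck and Fraas [1–3] showed that with a constant gap, a constant time suffices to reproduce local expectation values. Bandyopadhyay, Molteni, McMahon and Dunjko [4, Theorem 1] extended this to gaps $\Delta\in\Omega(\mathrm{polylog}(n)^{-1})$. Their theorem states that a time $\mathrm{poly}(\log n,\epsilon^{-1})$ gives accuracy $\epsilon$ on observables of poly-logarithmic support, and it underlies their quantum learning algorithm.

Ref [4] describes its proof as an extension of refs [1, 2] with the errors tracked. That method inverts $[H,\cdot\,]$ using the filter function of quasi-adiabatic continuation [5], and builds a dressing unitary recursively, to an order that grows with the dimension. One must then control the locality of every filtered operator, nested commutator and derivative in the recursion, together with its dependence on the gap. Later many-body adiabatic theorems [6, 7], including the recent one of Bachmann, Maier and Young [8], follow the same scheme.

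In this work we prove the theorem of ref [4] with no quasi-adiabatic continuation, no dressing and no adiabatic expansion. We treat finite-range Hamiltonians with a unique gapped ground state, under the regularity assumptions of ref [3]: in dimension $D$, the path has $D+2$ bounded derivatives and starts from rest. The only many-body result we import is the Lieb–Robinson bound for finite-range interactions [9, 10].

The idea is that having a given vector as an eigenvector is a *linear* condition on an operator. Over a short time, the change of the Hamiltonian inside one patch of the lattice is smaller than the gap, so driving that patch alone takes the ground state almost to an eigenstate. In the Heisenberg picture, the fully driven Hamiltonian is almost a signed sum of such patch Hamiltonians. The full drive therefore also produces an approximate eigenstate, which by continuity is close to the ground state.

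Parts of this argument have precedents. Teufel [6] and Yin and Lucas [11] used dressing transformations to obtain almost stationary states of weakly perturbed gapped systems, and our Lemma 2 is a statement of that kind. Cutting an evolution into patches by Lieb–Robinson bounds is familiar from Hamiltonian simulation [12, 13]. Ge, Molnár and Cirac [14] used patchwise adiabatic evolution to prepare tensor network states.

## II. PROBLEM STATEMENT

Let $\Lambda$ be a lattice of $n$ qubits with metric $d$, whose balls satisfy $|B(x,r)|\le c_0(1+r)^D$. A *local Hamiltonian* is a sum $G=\sum_{x\in\Lambda}g_x$ with each $g_x$ Hermitian and supported in $B(x,r_0)$. We write $\|G\|_*=\max_x\|g_x\|$, where $\|\cdot\|$ is the operator norm. Sums, derivatives and equalities of local Hamiltonians are understood term by term. All constants depend only on $D,c_0,r_0$, and $C$ may change from line to line. Logarithms are to base 2.

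**Problem 1** (Adiabatic preparation of local properties). *Consider local Hamiltonians $H_s$, $s\in[0,1]$, such that*

1. *each $H_s$ has a unique ground state $\psi_s$ and a gap of at least $\Delta\in(0,1]$;*
2. *the path is $C^{D+2}$, with $\|\partial_s^lH_s\|_*\le1$ for $0\le l\le D+2$;*
3. *$\partial_s^lH_s=0$ at $s=0$ for $1\le l\le D+1$.*

*Find a time $\kappa$ for which $\tilde\psi_1=\mathcal T e^{-i\kappa\int_0^1H_s\,ds}\,\psi_0$ reproduces the expectation values of $\psi_1$ on operators of small support.*

Ref [4] speaks of a smooth family without listing quantitative conditions. Conditions 2 and 3 come from the constant-gap theorem that it extends, as stated in [3, Theorem 4.1]. Any path with $D+2$ bounded local derivatives can be made to satisfy them. The schedule $s\mapsto s^{D+2}$ gives condition 3. A bound $J\ge1$ in condition 2 is reduced to 1 by passing to $(H/J,\Delta/J,J\kappa)$, so $J$ may even be poly-logarithmic. Complex conjugation gives the opposite sign convention for the evolution.

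We prove the following explicit form of [4, Theorem 1].

**Theorem 1.** *In the setting of Problem 1, for every $\kappa\ge2$ and every operator $O$ supported on a non-empty set $X\subseteq\Lambda$,*

$$
\big|\langle\tilde\psi_1|O|\tilde\psi_1\rangle-\langle\psi_1|O|\psi_1\rangle\big|\le\frac{C\,|X|\,\|O\|}{\kappa}\left(\frac{\log^2(n\kappa)}{\Delta}\right)^{D+2}.\tag{1}
$$

*In particular, if $\Delta\in\Omega(\mathrm{polylog}(n)^{-1})$ and $|X|\in O(\mathrm{polylog}(n))$, then a time $\kappa\in O(\mathrm{poly}(\log n,\epsilon^{-1}))$ gives error at most $\epsilon\|O\|$.*

The constant-gap results of refs [1–3] contain no logarithms of $n$, and ref [2] also allows decaying interactions and degenerate ground spaces. These features are not part of the theorem of ref [4], and we do not recover them.

## III. ADIABATIC EVOLUTION IN SHORT STEPS

After recalling the Lieb–Robinson bound, we treat drives of small norm and then pass to extensive drives by linearity. A continuity argument identifies the resulting eigenstate. Finally we join short steps together along a smoothed version of the path.

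Throughout this section $q\ge1$ is an integer and $b=\Delta/(8q)$. For unit vectors we use the distance up to a phase and the energy spread,

$$
\mathrm{dist}(\phi,\phi')=\min_{\alpha\in\mathbb R}\|\phi-e^{i\alpha}\phi'\|,\qquad
\sigma(G,\phi)=\big\|(G-\langle\phi|G|\phi\rangle)\phi\big\|=\min_{E\in\mathbb R}\|(G-E)\phi\|.
$$

### A. Lieb–Robinson bound

Let $U(t,t')$ be the propagator of a continuous family of local Hamiltonians $G(t)$ with $\|G(t)\|_*\le2$. The Lieb–Robinson bound [9], in the time-dependent form of [10, Theorem 3.1], provides constants $C,\nu>0$ such that

$$
\big\|[U(t,t')^\dagger OU(t,t'),O']\big\|\le C\|O\|\|O'\|\,|Y|\,e^{\nu|t-t'|-d(X,Y)}
$$

for $O$ supported on $X$ and $O'$ supported on $Y$.

Let $\hat G(t)$ be a second such family, with no restriction on its norm, and let $\hat U$ be its propagator. Duhamel's formula reads

$$
\hat U(T,0)^\dagger O\hat U(T,0)-U(T,0)^\dagger OU(T,0)=i\int_0^T\hat U(t,0)^\dagger\big[\hat G(t)-G(t),\,U(T,t)^\dagger OU(T,t)\big]\hat U(t,0)\,dt.
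$$

Hence the two evolved observables differ in norm by at most

$$
C\|O\|\int_0^T\sum_x\|\hat g_x(t)-g_x(t)\|\,\min\{1,e^{\nu(T-t)-d(x,X)}\}\,dt.\tag{2}
$$

### B. Drives of small norm

Exponential accuracy in the adiabatic theorem is classical [15]. When the whole drive is smaller than the gap, it follows just by differentiating the Schrödinger equation.

**Lemma 1.** *Let $H$ have a unique ground state $\psi$ and a gap of at least $\Delta$. Let $W(t)$ be smooth and Hermitian, zero for $t\le0$ and constant for $t\ge T$, with*

$$\int\|W^{(l)}(t)\|\,dt\le b^l\qquad(1\le l\le q).$$

*If $i\phi'=(H+W)\phi$ and $\phi(0)=\psi$, then the component of $\phi(T)$ orthogonal to the ground state of $H+W(T)$ has norm at most $2^{-q}$.*

*Proof.* Shift the energy so that $H\psi=0$. Then $\phi$ is constant for $t\le0$, and for $1\le j\le q$,

$$
(i\partial_t-H-W)\phi^{(j)}=\sum_{l=1}^j\binom jlW^{(l)}\phi^{(j-l)},\qquad\phi^{(j)}(0)=0.
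$$

Put $m_j=\sup_t\|\phi^{(j)}(t)\|$, so that $m_0=1$. Since the propagator is unitary and $\binom jl\le q^l$, we have $m_j\le\sum_{l=1}^j(qb)^lm_{j-l}$. By induction, $m_j\le(2qb)^j=(\Delta/4)^j$.

The Hamiltonian is constant from time $T$ onwards, so

$$\|(H+W(T))^q\phi(T)\|=\|\phi^{(q)}(T)\|\le(\Delta/4)^q.$$

As $\|W(T)\|\le b\le\Delta/8$, the lowest eigenvalue of $H+W(T)$ is simple and all the others exceed $\Delta/2$. Dividing by $(\Delta/2)^q$ proves the claim. ∎

### C. Extensive drives

We now ask only that each *term* of the drive be small. Its total norm may be far larger than the gap.

**Lemma 2.** *There is a constant $c\in(0,1]$ with the following property. Let $H=\sum_xh_x$ be a local Hamiltonian with $\|H\|_*\le1$, a unique ground state $\psi$ and a gap of at least $\Delta$. Let $T\ge q$, and let $V(t)=\sum_xv_x(t)$ be a smooth local Hamiltonian, zero for $t\le0$ and constant for $t\ge T$, with*

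$$\|V^{(l)}(t)\|_*\le c\,T^{-(D+1)}\,b^l\qquad(0\le l\le q).$$

*Then the propagator $U$ of $H+V(t)$ from $0$ to $T$ satisfies $\sigma(H+V(T),U\psi)\le Cn^22^{-q}$.*

*Proof.* For $S\subseteq\Lambda$, let $V_S=\sum_{x\in S}v_x$ and let $U_S$ be the propagator of $H+V_S(t)$ from $0$ to $T$. Define

$$
A(S)=U_S^\dagger\big(H+V_S(T)\big)U_S=\sum_yA_y(S),\qquad A_y(S)=U_S^\dagger\big(h_y+\mathbf 1_{y\in S}\,v_y(T)\big)U_S.
$$

With $Q=1-|\psi\rangle\langle\psi|$ we have $\sigma(H+V_S(T),U_S\psi)=\|QA(S)\psi\|$. Our task is to bound $\|QA(\Lambda)\psi\|$.

Set $R=2(\nu+2)T$. A ball of radius $2R$ has at most $CT^D$ sites. So, for small enough $c$, Lemma 1 applies to $W=V_S$ whenever $S$ lies in such a ball. Since $\|H+V_S(T)\|\le2n$, it gives

$$
\|QA(S)\psi\|\le4n\,2^{-q}\qquad\text{if $S$ lies in a ball of radius }2R.\tag{3}
$$

Next, if $S$ and $S'$ agree inside $B(y,R)$, then eq. (2) gives

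$$
\|A_y(S)-A_y(S')\|\le CT\sum_{x:\,d(x,y)>R}e^{\nu T-d(x,y)}\le CTe^{\nu T-R/2}=CTe^{-2T}\le C2^{-q}.\tag{4}
$$

Order the sites as $x_1,\dots,x_n$. Put $S_j=\{x_1,\dots,x_j\}$, $S_0=\emptyset$ and $B_j=B(x_j,2R)$. For all $j$ and $y$, we claim that

$$
\big\|A_y(S_j)-A_y(S_{j-1})-A_y(S_j\cap B_j)+A_y(S_{j-1}\cap B_j)\big\|\le C2^{-q}.
$$

If $d(x_j,y)\le R$, then $B(y,R)\subseteq B_j$, and eq. (4) pairs the first term with the third and the second with the fourth. Otherwise $x_j\notin B(y,R)$, and eq. (4) pairs the first with the second and the third with the fourth. This proves the claim.

Now sum over $y$ and $j$. The first two terms telescope, and $A(\emptyset)=H$, so

$$
\Big\|A(\Lambda)-H-\sum_{j=1}^n\big(A(S_j\cap B_j)-A(S_{j-1}\cap B_j)\big)\Big\|\le Cn^22^{-q}.
$$

We have $QH\psi=0$, and eq. (3) applies to each of the $2n$ operators in the sum. Therefore $\|QA(\Lambda)\psi\|\le Cn^22^{-q}$. ∎

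### D. Identifying the ground state

A state with small energy spread cannot move continuously across a gap.

**Lemma 3.** *Let the Hermitian operators $G_u$ and unit vectors $\phi_u$ depend continuously on $u\in[0,1]$. Suppose each $G_u$ has a unique ground state and a gap of at least $\Delta$, and that $\phi_0$ is the ground state of $G_0$. If $\sigma(G_u,\phi_u)\le\eta<\Delta/2$ for all $u$, then each $\phi_u$ is within distance $2\eta/\Delta$ of the ground state of $G_u$.*

*Proof.* Let $p_i$ be the weights of $\phi_u$ on the distinct eigenvalues $E_0<E_1<\cdots$ of $G_u$, and put $p=1-p_0$. Then

$$\eta^2\ge\sigma(G_u,\phi_u)^2=\sum_{i<j}p_ip_j(E_i-E_j)^2\ge p(1-p)\Delta^2,$$

so $p\ne1/2$. The gap makes $p$ continuous in $u$, and $p=0$ at $u=0$. Hence $p<1/2$ throughout, and so $p\le2\eta^2/\Delta^2$. The squared distance to the ground state is $2-2\sqrt{1-p}\le2p$. ∎

### E. Smoothing and stopping

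Lemma 2 needs a drive that has $q$ controlled derivatives and comes to rest. We arrange both with the standard cutoffs obtained by repeated convolution [16]. Put

$$\omega=b/3,\qquad\tau=4q/\omega=96q^2/\Delta.$$

Take a smooth probability density supported in $[0,4/\omega]$ whose derivative has $L^1$ norm at most $\omega$. Any unimodal one of height at most $\omega/2$ will do. Its $q$-fold convolution $\mu$ is supported in $[0,\tau]$. Placing each derivative on a different factor shows that $\|\mu^{(l)}\|_{L^1}\le\omega^l$ for $0\le l\le q$. Thus

$$\chi(t)=\int_{-\infty}^{t+\tau}\mu(u)\,du$$

rises from 0 to 1 on $[-\tau,0]$ and satisfies $|\chi^{(l)}|\le\omega^l$ for $0\le l\le q$.

Let $K(t)=H_{t/\kappa}$, extended by $H_0$ for $t\le0$ and by $H_1$ for $t\ge\kappa$. Write $Mf=\mu*f$ and $k=D+2$, and define the usual higher-order smoothing

$$
\bar K=K-(1-M)^kK=\mu*\sum_{r=0}^{k-1}(1-M)^rK.
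$$

Here $(1-M)f(t)$ is an average of the backward differences $f(t)-f(t-u)$ over $0\le u\le\tau$. In particular, $\bar K(t)=H_0$ for $t\le0$.

In the norm $\|\cdot\|_*$, the function $K$ is $1/\kappa$-Lipschitz and the sum over $r$ is $2^k/\kappa$-Lipschitz. To differentiate $\bar K$ a total of $l$ times, put one derivative on that sum and the rest on $\mu$. Since $1/\omega\le\tau$, we obtain

$$
\|\bar K(t)-K(t)\|_*\le C\frac\tau\kappa,\qquad\|\bar K^{(l)}(t)\|_*\le C\frac\tau\kappa\,\omega^l\quad(1\le l\le q).\tag{5}
$$

We will not need $\bar K(t)$ to be gapped.

For $a\in\mathbb R$, define the *drive stopped at $a$* by

$$
G^a(t)=\big(1-\chi(t-a)\big)\bar K(t)+\chi(t-a)K(a).\tag{6}
$$

It equals $H_0$ in the remote past, follows $\bar K$ until time $a-\tau$, and equals $K(a)$ from time $a$ onwards. Start this drive from $\psi_0$ in the remote past. Let $e(a)$ be the distance between the resulting state at a time $t\ge a$ and the ground state $\Omega_a$ of $K(a)$. This distance does not depend on $t$, and $e(a)=0$ for $a\le0$.

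**Lemma 4.** *There is a constant $C_1\ge1$ such that, in the setting of Problem 1, if $q\ge2\log(n\kappa)$ and $\kappa\ge C_1\tau^{D+2}$, then $e(\kappa)\le C\kappa n^22^{-q}$.*

*Proof.* Fix $a$. We compare $e(a)$ with $e(a+\tau)$ by restarting from the exact ground state $\Omega_a$. For $\theta\in[0,1]$ and $a'\in[a,a+\tau]$, evolve $\Omega_a$ over the window $[a-2\tau,a+\tau]$ under $K(a)+V(t)$, where

$$
V(t)=\theta\,\chi(t-a+\tau)\big(G^{a'}(t)-K(a)\big).
$$

This $V$ is zero before the window and equals $\theta(K(a')-K(a))$ after it.

By eq. (6), $V$ is a sum of two terms. Each is $\theta$ times two cutoffs times one of the differences $\bar K(t)-K(a)$ and $K(a')-K(a)$. On the window, eq. (5) and the Lipschitz bound on $K$ show that the $l$-th derivative of either difference is at most $C(\tau/\kappa)\omega^l$, for $0\le l\le q$. The Leibniz rule gives

$$\|V^{(l)}(t)\|_*\le C\frac\tau\kappa(3\omega)^l=C\frac\tau\kappa\,b^l\qquad(0\le l\le q).$$

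For large $C_1$, Lemma 2 therefore applies with $H=K(a)$ and $T=3\tau$. The final energy spread is at most $\eta=Cn^22^{-q}\le C/\kappa^2$. Since $\kappa\ge C_1/\Delta$, a large $C_1$ also ensures $\eta<\Delta/2$.

Move $(\theta,a')$ along straight segments from $(0,a)$ to $(1,a)$ and then to $(1,a+\tau)$. Everywhere on this route the final Hamiltonian is $K(a')$, which is gapped. At $\theta=0$ the final state is its ground state. By Lemma 3, for $\theta=1$ and every $a'$, the final state is within $\delta=2\eta/\Delta$ of $\Omega_{a'}$.

Keep $\theta=1$. Until time $a-\tau$ the restarted evolution does not depend on $a'$. Let $\xi$ be its state at that time. Likewise, all the drives $G^{a'}$ agree until time $a-\tau$, and take $\psi_0$ to a common state $\zeta$. From then on both $\xi$ and $\zeta$ evolve under $G^{a'}$. At time $a+\tau$ the first is within $\delta$ of $\Omega_{a'}$, and the second is at distance $e(a')$ from it. Unitary evolution preserves distance, so

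$$|e(a')-\mathrm{dist}(\xi,\zeta)|\le\delta\qquad\text{for all }a'\in[a,a+\tau].$$

It follows that $e(a+\tau)\le e(a)+2\delta$. Applying this $\lceil\kappa/\tau\rceil$ times, and using $\kappa\ge\tau\ge1/\Delta$, gives $e(\kappa)\le2\delta\lceil\kappa/\tau\rceil\le C\kappa n^22^{-q}$. ∎

## IV. PROVABLE POLY-LOGARITHMIC RUNTIME

It remains to show that a local observable cannot distinguish the stopped drive from the true one. As in the last step of refs [1–3], the comparison costs the volume of a light cone. This is the only place where the higher derivatives of $H_s$ and condition 3 are used.

*Proof of Theorem 1.* Take $q=\lceil2\log(n\kappa)\rceil$, so that $\tau\le C\log^2(n\kappa)/\Delta$. It suffices to bound the error by $C|X|\|O\|\tau^{D+2}/\kappa$. The error never exceeds $2\|O\|$, so we may assume $\kappa\ge C_1\tau^{D+2}$. Then $G^\kappa(t)=H_0$ for $t\le0$. By Lemma 4, evolving $\psi_0$ under $G^\kappa$ over $[0,\kappa]$ gives a state within $C/\kappa$ of $\psi_1$. Its expectation value of $O$ is therefore correct up to $C\|O\|/\kappa$.

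By conditions 2 and 3, the function $K$ is $C^{k-1}$ on $(-\infty,\kappa]$, and $K^{(k-1)}$ is $\kappa^{-k}$-Lipschitz there. Now $K-\bar K=(1-M)^kK$ is an average of $k$-fold backward differences with steps at most $\tau$. Hence $\|K(t)-\bar K(t)\|_*\le(\tau/\kappa)^k$ for $t\le\kappa$. By eq. (6),

$$
\|G^\kappa(t)-K(t)\|_*\le\Big(\frac\tau\kappa\Big)^{D+2}+\frac\tau\kappa\,\mathbf 1_{t\ge\kappa-\tau}\qquad(0\le t\le\kappa).
$$

Apply eq. (2) with $G=K$ and $\hat G=G^\kappa$. The growth bound on balls gives

$$\sum_x\min\{1,e^{\nu u-d(x,X)}\}\le\sum_{y\in X}\sum_x\min\{1,e^{\nu u-d(x,y)}\}\le C|X|(1+u)^D\qquad(u\ge0).$$

So the expectation values of $O$ after the two evolutions differ by at most

$$
C|X|\|O\|\left(\kappa^{D+1}\Big(\frac\tau\kappa\Big)^{D+2}+\tau^{D+1}\,\frac\tau\kappa\right)=2C|X|\|O\|\,\frac{\tau^{D+2}}\kappa.
$$

This proves eq. (1).

Finally, let $0<\epsilon\le1$ and $1\le m\le n$, and choose

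$$
\kappa=C_2\,\frac m\epsilon\Big(\frac{L^2}\Delta\Big)^{D+2},\qquad L=\log\frac{2n}{\epsilon\Delta}.
$$

Then $\log(n\kappa)\le C(1+\log C_2)L$. For every $O$ with $|X|\le m$, the right side of eq. (1) is at most $C(1+\log C_2)^{2D+4}C_2^{-1}\epsilon\|O\|$. This is at most $\epsilon\|O\|$ once the constant $C_2$ is large. When $m$ and $\Delta^{-1}$ are poly-logarithmic in $n$, we have $\kappa\in O(\mathrm{poly}(\log n,\epsilon^{-1}))$. ∎

The argument also covers rougher paths, provided we may run the stopped drive in place of the original one. Lemma 4 used only condition 1 and the bounds $\|H_s\|_*\le1$ and $\|H_s-H_{s'}\|_*\le|s-s'|$. Under these assumptions alone, take $\kappa=C_2(L^2/\Delta)^{D+2}$ and $q=\lceil2\log(n\kappa/\epsilon)\rceil$. For large $C_2$ the hypotheses of Lemma 4 hold, and it gives $e(\kappa)\le C\epsilon^2/\kappa\le\epsilon$. Thus $G^\kappa$ prepares the entire state $\psi_1$ to distance $\epsilon$, in a time polynomial in $\log(n/\epsilon)$ and $\Delta^{-1}$.

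---

[1] S. Bachmann, W. De Roeck, and M. Fraas, Phys. Rev. Lett. **119**, 060201 (2017).

[2] S. Bachmann, W. De Roeck, and M. Fraas, Commun. Math. Phys. **361**, 997 (2018).

[3] S. Bachmann, W. De Roeck, and M. Fraas, *The adiabatic theorem in a quantum many-body setting* (2018), arXiv:1808.09985.

[4] R. Bandyopadhyay, R. Molteni, N. A. McMahon, and V. Dunjko, *Quantum advantage in predicting ground state properties beyond constant gaps*, manuscript.

[5] M. B. Hastings and X.-G. Wen, Phys. Rev. B **72**, 045141 (2005).

[6] S. Teufel, *Non-equilibrium almost-stationary states and linear response for gapped quantum systems* (2017), arXiv:1708.03581.

[7] J. Henheik and S. Teufel, *Adiabatic theorem in the thermodynamic limit: Systems with a uniform gap*, arXiv:2012.15238.

[8] S. Bachmann, M. Maier, and A. Young, *Stretched-exponentially sharp local counterdiabatic driving* (2026), arXiv:2612.35653.

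[9] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972).

[10] B. Nachtergaele, R. Sims, and A. Young, J. Math. Phys. **60**, 061101 (2019).

[11] C. Yin and A. Lucas, Phys. Rev. Lett. **131**, 050402 (2023).

[12] T. J. Osborne, Phys. Rev. Lett. **97**, 157202 (2006).

[13] J. Haah, M. B. Hastings, R. Kothari, and G. H. Low, *Quantum algorithm for simulating real time evolution of lattice Hamiltonians* (2018), arXiv:1801.03922.

[14] Y. Ge, A. Molnár, and J. I. Cirac, Phys. Rev. Lett. **116**, 080503 (2016).

[15] G. Nenciu, Commun. Math. Phys. **152**, 479 (1993).

[16] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Secs. 1.3–1.4.
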